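# A short proof of admissibility and minimaxity of a hierarchical Bayes estimator for a normal mean matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating a $p\times m$ matrix of normal means, with identity covariance and $p\le m$, under quadratic loss. Tsukuma (2008) studied the matrix version of Strawderman's prior, with second stage density $|\Lambda|^{a/2-1}$ on $0<\Lambda<I_p$. His main theorem states that the resulting Bayes estimator is minimax for $-m<a\le m-3p-1$, and is also admissible when $0<a\le m-3p-1$. This paper proves the theorem over both full ranges from Stein's identity and one change of variables. The key inequality expresses only that the image of the hyperparameter region under a map into itself has posterior probability at most one. Neither singular values nor boundary integrals are needed.

*AMS subject classifications:* primary 62C10; secondary 62C15; 62C20

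*Keywords:* Admissibility; Bayes estimation; Change of variables; Hierarchical prior; Minimaxity; Quadratic loss; Shrinkage estimator

## 1. Introduction

Let $X=(x_{ij})$ be a $p\times m$ random matrix, $p\le m$, whose entries are independent normal variables with unit variance and unknown means $\theta_{ij}$. With $\Theta=(\theta_{ij})$, the model is

$$
X\sim\mathcal N_{p\times m}(\Theta,\ I_p\otimes I_m). \tag{1.1}
$$

An estimator $\delta=\delta(X)$ of $\Theta$ is judged by its risk

$$
R(\delta,\Theta)=E_\Theta\|\delta-\Theta\|^2, \tag{1.2}
$$

where $\|A\|^2=\operatorname{tr}AA^t$. The determinant of $A$ is written $|A|$. For symmetric matrices, $A_1<A_2$ (respectively $A_1\le A_2$) means that $A_2-A_1$ is positive definite (respectively semidefinite).

The estimator $X$ is minimax, and its risk is identically $mp$ [4, Chapter 5]. Efron and Morris [1] improved on it by matricial shrinkage when $m>p+1$. For $p=1$ and $m\ge5$, Strawderman [9] found proper Bayes minimax estimators, and wider classes were given by Faith [2] and by Fourdrinier, Strawderman and Wells [3]. For general $p$, minimax estimators based on improper superharmonic priors are studied in [5,6].

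Tsukuma [10] extended Strawderman's prior to matrices. His Proposition 2.1, on the minimaxity and admissibility of the resulting estimator, is the subject of this paper. The argument in [10] uses equivariance, a risk formula in terms of singular values, and a factorization of the posterior integral. That factorization fails for $p\ge2$ (see Section 3.1).

The closest valid argument known to us is that of Tsukuma and Kubokawa [11], developed for predictive densities. It applies the divergence theorem on the region $0<\Lambda<I_p$ and assumes that the posterior density vanishes on the boundary. The prior of [10] violates this assumption, but it can be reached by a passage to the limit when its parameter satisfies $a>2-m$.

Section 2 proves the whole theorem directly, replacing integration by parts in $\Lambda$ with an inclusion of sets. Section 3 compares the proof with the earlier ones and records what it owes to them. Nothing in Section 3 is needed for the proof.

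## 2. Admissibility and minimaxity of the Bayes estimator

### 2.1. The estimator and its risk

Let $\mathcal D$ be the set of symmetric $p\times p$ matrices $\Lambda=(\lambda_{ij})$ with $0<\Lambda<I_p$, and let $(d\Lambda)=\prod_{i\le j}d\lambda_{ij}$. Besides the minimaxity of $X$, three standard facts are used. The first is Stein's identity [8], and the other two are in [7, Chapter 2].

(i) Let $g=(g_{ij})$ be a continuously differentiable $p\times m$ matrix function of $X$. If $g$ and its first derivatives grow at most polynomially, then
$$
R(X-g,\Theta)=mp+E_\Theta\Big[\|g\|^2-2\sum_{i,j}\frac{\partial g_{ij}}{\partial x_{ij}}\Big].
$$

(ii) For a nonsingular $p\times p$ matrix $C$, the linear map $H\mapsto CHC^t$ on symmetric matrices has determinant $|C|^{p+1}$.

(iii) The multivariate beta integral $\int_{\mathcal D}|\Lambda|^{c/2-1}(d\Lambda)$ is finite for $c>0$.

The hierarchical prior of [10] is

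$$
\Theta\mid\Lambda\sim\mathcal N_{p\times m}\big(0,\ (\Lambda^{-1}-I_p)\otimes I_m\big),\qquad
\pi(\Lambda)\propto|\Lambda|^{a/2-1},\quad\Lambda\in\mathcal D. \tag{2.1}
$$

By (iii), it is proper when $a>0$. Assume throughout that $a>-m$.

Given $\Lambda$, the matrix $X$ is distributed as $\mathcal N_{p\times m}(0,\Lambda^{-1}\otimes I_m)$. Hence the posterior density of $\Lambda$ on $\mathcal D$ is proportional to

$$
w(\Lambda)=|\Lambda|^{(m+a)/2-1}\exp\Big(-\frac12\operatorname{tr}X^t\Lambda X\Big), \tag{2.2}
$$

which is integrable by (iii). Given $X$ and $\Lambda$, the matrix $\Theta$ is normal with mean $(I_p-\Lambda)X$ and covariance $(I_p-\Lambda)\otimes I_m$. The (generalized) Bayes estimator is therefore

$$
\delta^{BJ}=X-BX,\qquad B=B(X)=E[\Lambda\mid X]. \tag{2.3}
$$

Note that $B$ is symmetric and $0<B<I_p$.

The first lemma is Stein's unbiased risk estimate for a Bayes rule [8], written in terms of posterior moments as in [11].

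**Lemma 2.1.** *If $a>-m$, then $R(\delta^{BJ},\Theta)=mp+E_\Theta[\Delta(X)]$, where*

$$
\Delta(X)=2E\big[\|\Lambda X\|^2\mid X\big]-\|BX\|^2-2m\operatorname{tr}B. \tag{2.4}
$$

**Proof.** Put $g=BX=E[\Lambda X\mid X]$. Since $\mathcal D$ is bounded, $g$ is smooth and may be differentiated under the integral sign. From $\partial\log w/\partial x_{ij}=-(\Lambda X)_{ij}$ we get

$$
\frac{\partial g_{ij}}{\partial x_{ij}}=E[\lambda_{ii}\mid X]-E\big[(\Lambda X)_{ij}^2\mid X\big]+(BX)_{ij}^2 .
$$

The boundedness of $\mathcal D$ also shows that $g$ and all its first derivatives are $O(1+\|X\|^2)$. Sum over $i,j$ and apply (i). ■

### 2.2. A posterior inequality and the main result

The following lemma bounds the first two terms of (2.4) together.

**Lemma 2.2.** *If $a>-m$, then for every $X$*

$$
2E\big[\|\Lambda X\|^2\mid X\big]-\|BX\|^2\le(m+a+3p+1)\operatorname{tr}B. \tag{2.5}
$$

**Proof.** Fix $X$, so that $B$ is a constant matrix. For $0\le\varepsilon\le1$, put $A=I_p+\varepsilon B$ and define the one-to-one map

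$$
T_\varepsilon(\Lambda)=A(\Lambda^{-1}+4\varepsilon I_p)^{-1}A=A(I_p+4\varepsilon\Lambda)^{-1}\Lambda A,\qquad\Lambda\in\mathcal D. \tag{2.6}
$$

It sends $\mathcal D$ into itself, because $\Lambda^{-1}>I_p$ and $0<B<I_p$ give

$$
0<T_\varepsilon(\Lambda)<\frac{A^2}{1+4\varepsilon}\le\frac{(1+\varepsilon)^2}{1+4\varepsilon}I_p\le I_p. \tag{2.7}
$$

The differential of inversion at $\Lambda$ is $H\mapsto-\Lambda^{-1}H\Lambda^{-1}$. By the chain rule, the differential of $T_\varepsilon$ is $H\mapsto CHC^t$ with $C=A(I_p+4\varepsilon\Lambda)^{-1}$. Thus (ii) and (2.7) yield

$$
\int_{\mathcal D}w(T_\varepsilon(\Lambda))\,|C|^{p+1}(d\Lambda)
=\int_{T_\varepsilon(\mathcal D)}w(\Lambda)(d\Lambda)
\le\int_{\mathcal D}w(\Lambda)(d\Lambda).
$$

Since $|T_\varepsilon(\Lambda)|=|A|^2\,|I_p+4\varepsilon\Lambda|^{-1}|\Lambda|$, this says that $E[r_\varepsilon(\Lambda)\mid X]\le1$, where

$$
r_\varepsilon(\Lambda)=\frac{w(T_\varepsilon(\Lambda))\,|C|^{p+1}}{w(\Lambda)}
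=\frac{|I_p+\varepsilon B|^{m+a+p-1}}{|I_p+4\varepsilon\Lambda|^{(m+a+2p)/2}}
\exp\Big(\frac12\operatorname{tr}X^t\{\Lambda-T_\varepsilon(\Lambda)\}X\Big).
$$

As $r_0=1$, the right derivative of $E[r_\varepsilon(\Lambda)\mid X]$ at $\varepsilon=0$ is nonpositive. It may be taken inside the expectation: by the last expression in (2.6), both $r_\varepsilon$ and $\partial r_\varepsilon/\partial\varepsilon$ extend continuously to the compact set $\{0\le\varepsilon\le1,\ 0\le\Lambda\le I_p\}$.

At $\varepsilon=0$, the derivative of $T_\varepsilon(\Lambda)$ is $B\Lambda+\Lambda B-4\Lambda^2$, and that of a determinant $|I_p+\varepsilon H|$ is $\operatorname{tr}H$. Therefore

$$
E\Big[(m+a+p-1)\operatorname{tr}B-2(m+a+2p)\operatorname{tr}\Lambda-\operatorname{tr}X^tB\Lambda X+2\|\Lambda X\|^2\ \Big|\ X\Big]\le0 .
$$

Substituting $E[\Lambda\mid X]=B$ gives (2.5). ■

**Proposition 2.1** (Tsukuma [10]). *If $-m<a\le m-3p-1$, then $\delta^{BJ}$ is minimax under (1.2). If $0<a\le m-3p-1$, then it is both minimax and admissible.*

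**Proof.** Lemmas 2.1 and 2.2 give

$$
R(\delta^{BJ},\Theta)\le mp-(m-3p-1-a)\,E_\Theta[\operatorname{tr}B]\le mp,
$$

which proves minimaxity.

Now let $a>0$, so that the prior is proper, and suppose that $R(\delta,\Theta)\le R(\delta^{BJ},\Theta)$ for all $\Theta$. Since $\delta^{BJ}$ is the posterior mean, under the joint distribution of $(X,\Theta)$ we have

$$
E\|\delta-\Theta\|^2=E\|\delta^{BJ}-\Theta\|^2+E\|\delta-\delta^{BJ}\|^2 .
$$

The first term on the right is at most $mp$, hence finite, and the left side does not exceed it. So the last term is zero. The marginal density of $X$ is positive everywhere, so $\delta=\delta^{BJ}$ Lebesgue almost everywhere and the two risk functions coincide. Thus $\delta^{BJ}$ is admissible. ■

The statement in [10] also lists the conditions $2m-3p-1>0$ and $m-3p-1>0$. They say only that the two ranges of $a$ are nonempty, so Proposition 2.1 is that statement in full.

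The improvement on $X$ is strict throughout $-m<a\le m-3p-1$, including the upper endpoint. Indeed, $\Delta$ is then continuous and nonpositive, and $\Delta(0)=-2m\operatorname{tr}B(0)<0$. Hence $R(\delta^{BJ},\Theta)<mp$ for every $\Theta$.

## 3. Comparison with earlier proofs

### 3.1. The factorization argument

In [10], equivariance reduces $B$ to a diagonal matrix. Its entries are evaluated by setting $\lambda_{ij}=\gamma_{ij}\sqrt{\lambda_{ii}\lambda_{jj}}$ and integrating the $\gamma_{ij}$ separately from the $\lambda_{ii}$. The result is then inserted into Stein's risk formula for equivariant estimators.

For $p\ge2$, however, $\mathcal D$ is not a product in these coordinates. For example, if $p=2$ and $\lambda_{11}=\lambda_{22}=\lambda$, the constraint $\Lambda<I_2$ reads $\lambda(1\pm\gamma_{12})<1$.

This affects the value of the integral. As $X\to0$, each shrinkage factor computed in [10] tends to $(m+a+p-1)/(m+a+p+1)$. At $X=0$ the true posterior (2.2) is a matrix beta distribution, whose mean (see [11, Section 3.2]) is

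$$
B(0)=\frac{m+a+p-1}{m+a+2p}\,I_p .
$$

The two values agree only for $p=1$. For $p\ge2$, the risk calculation in [10] therefore concerns an estimator other than (2.3). The theorem itself stands, as Section 2 shows, and its proof requires no evaluation of $B$.

### 3.2. The divergence theorem argument

Tsukuma and Kubokawa [11, Theorem 3.1 and proof of Proposition 3.1] bound the quantity (2.4) for the second stage density $|\Lambda|^{a/2-1}|I_p-\Lambda|^{b/2-1}$. In the present notation, their argument has three steps.

1. Two divergence identities, for the fields $\Lambda^2$ and $B\Lambda+\Lambda B$ weighted by the posterior density, are derived with the calculus of symmetric matrix differential operators.
2. The Gauss divergence theorem is applied to each on $\mathcal D$. The boundary integrals vanish under the assumptions $b>2$ and $a>2-m$.
3. The resulting posterior moments involving $(I_p-\Lambda)^{-1}$ are controlled by trace inequalities and $B\le I_p$.

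Their inequality (3.18), with variance ratio $v_1=1$, gives $\Delta\le(a+b+3p-1-m)\operatorname{tr}B$. The prior (2.1) is the excluded case $b=2$. A fourth step, letting $b\downarrow2$, recovers (2.5) for $a>2-m$. The range $-m<a\le2-m$ calls for a further boundary argument, since there $w$ does not vanish at $|\Lambda|=0$ and may be unbounded.

Lemma 2.2 shares with [11] the two fields and the use of $B\le I_p$. Substitutions of the type (2.6) are also known. For instance, Yuasa and Kubokawa [12] use the bijection $\Lambda\mapsto(I_p+F)^{1/2}(\Lambda^{-1}+F)^{-1}(I_p+F)^{1/2}$ of $\mathcal D$, with $F$ positive and diagonal, to obtain Bayes estimators in closed form.

What is added here is the observation that the single combination $B\Lambda+\Lambda B-4\Lambda^2$, which is the one required by (2.4), is the initial velocity of an explicit family of maps of $\mathcal D$ into itself. The sign of the risk difference then comes from the one-line bound (2.7). This removes the operator calculus, the divergence theorem, the auxiliary parameter $b$, the singular moments and the limit in $b$. Moreover, the power of $|\Lambda|$ cancels in $r_\varepsilon$, so all $a>-m$ are treated at once.
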